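# Hunting Elusive Hiding Targets Without Knowing Their Dynamics: A Minimax Round-Robin Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the elusive target model of Niño-Mora and Villar, $M$ imperfect sensors hunt $N$ heterogeneous targets, each a positively correlated two-state Markov chain that tends to hide when searched. We ask how much is lost if the scheduler knows none of the targets' parameters. We assume that searching is free and that each target starts in its undisturbed equilibrium. We show that a round-robin policy that never searches a site in consecutive slots has an expected total capture time at most twice that of any fully informed policy. For every $N$ and $M$, no parameter-free policy has a smaller worst-case ratio. The same policy is within a factor 2 for every nondecreasing concave delay cost common to the targets, including the reward lost to discounting when rewards are equal. For the discounted reward earned, the best fraction that a parameter-free policy can guarantee over all discount factors is exactly $\min\{1/2,M/N\}$. If targets may have three states, no finite ratio is possible for the capture time.

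**Keywords:** Smart targets; Sensor scheduling; Restless bandits; Round robin; Competitive ratio; Lagrangian relaxation.

## 1 Introduction

### 1.1 Background and Motivation

Niño-Mora and Villar [10] model the hunt for targets that react to surveillance as a restless bandit problem, and propose a policy based on Whittle's index [11]. Computing the index requires four transition probabilities and a misdetection probability for each target. These are hard to obtain in this model, because a target produces only misses until it is captured and then leaves the system. Learning methods for smart targets, as in [4], need training episodes, which a single hunt does not provide.

Ignoring the parameters can be very costly. The one parameter-free rule tested in [10], random search, does poorly because it keeps the targets in hiding. The authors suggest that round-robin rules that leave sites unsearched would be more sensible, but do not analyze any. This raises the question studied here: *how much is knowledge of the targets worth?*

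A scheduler without that knowledge has two handicaps. It does not know which targets to serve first, and it does not know how long each should be left alone.

The first handicap is familiar from non-clairvoyant scheduling, where round robin is within a factor 2 of the optimal total completion time [8]. The closest work on both handicaps together is that of Edmonds, Chinn, Brecht and Deng [3], whose jobs have unknown phases that may or may not benefit from processors. They prove a ratio of $2+\sqrt3$ for equal sharing, and a lower bound of $e$ for non-clairvoyant schedulers. A reduction to that general model therefore cannot give the constant 2.

Among restless bandits (see the review [9]), a round-robin rule is optimal for identical positively correlated channels [1], but those arms neither react nor terminate. The theory of two-state moving-target search [5, 7] treats a single target with known parameters. We know of no earlier guarantee for hunting reactive targets with unknown parameters.

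### 1.2 Goals and Contributions

We answer the question exactly for targets that start in equilibrium and can be searched at no cost.

1. An explicit parameter-free policy is within a factor 2 of the informed optimum, simultaneously for all common nondecreasing concave delay costs (Theorem 8).
2. For total capture time, the factor 2 is optimal for every $N$ and $M$ (Theorem 10). Thus the two handicaps together cost no more in the worst case than the second costs for a single target.
3. For the discounted reward earned, the optimal guarantee over all discount factors is $\min\{1/2,M/N\}$ (Theorem 11).
4. With three states the ratio for capture time is unbounded, even for one target (Proposition 12).

The main technical step is an inequality for one target. If the gaps between searches are nonincreasing, then postponing searches cannot reduce the expected number of unsearched slots before capture. We combine this with time-dependent prices on the sensors.

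Section 2 sets out the model. Section 3 defines the policy and the prices. Section 4 analyzes a single target and derives the upper bound. Section 5 gives the matching instances and treats the reward criterion. Section 6 concludes.

## 2 Model Description and Formulation

There are $N\ge M\ge1$ independent targets at distinct sites. In each slot $t=1,2,\dots$, at most $M$ sites are searched, each by one sensor. We write $a_{n,t}=1$ if site $n$ is searched in slot $t$. Otherwise $a_{n,t}=0$, and we say that the site *rests*.

A search captures an exposed target with probability $1-\alpha_n$, and never captures a hidden one. After action $a$, a surviving target moves from hidden to exposed with probability $p_n^{(a)}$, and from exposed to hidden with probability $q_n^{(a)}$. These five parameters lie in $(0,1)$ and form the target's *type*. Except in Section 5.3, we assume the following.

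**(A1) Elusiveness and positive correlation.** We have $p_n^{(1)}\le p_n^{(0)}$, $q_n^{(1)}\ge q_n^{(0)}$, and $\rho_n^{(a)}\triangleq1-p_n^{(a)}-q_n^{(a)}>0$ for $a=0,1$.

**(A2) Undisturbed start.** Target $n$ is initially exposed with probability $\phi_n\triangleq p_n^{(0)}/(p_n^{(0)}+q_n^{(0)})$.

The inequality between the $p$'s is printed in reverse in Section 2 of [10]. We follow the verbal description and the experiments of that paper.

### 2.1 Performance Objectives

A policy is *admissible* if it is nonanticipative and respects the sensor constraint. It may be randomized and may depend on the types. It is *blind* if its rule for choosing actions from the observed history does not depend on the types.

Let $\tau_n^\pi$ be the slot in which policy $\pi$ captures target $n$. For a nondecreasing concave function $h$ with $h(0)=0$, define the delay cost
$$J_h(\pi)\triangleq\mathsf E\sum_{n=1}^N h(\tau_n^\pi).$$
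The case $h(t)=t$ is the *total capture time*, written $J(\pi)$. The objective of [10], with rewards $r_n\ge0$ and no sensing costs, is
$$V_\beta(\pi)\triangleq\mathsf E\sum_{n=1}^N r_n\beta^{\tau_n^\pi-1},\qquad 0<\beta<1.$$
For unit rewards, the loss to discounting $N-\beta V_\beta(\pi)$ equals $J_h(\pi)$ with $h(t)=1-\beta^t$.

### 2.2 Search Words

The actions applied to a site form a binary *word*. Let $S_n(w)$ be the probability that target $n$ survives the finite word $w$.

We realize all policies on one probability space. Take independent uniform variables $U_1,\dots,U_N$ on $(0,1)$, independent of any random seed used by a policy. Declare target $n$ captured in the first slot in which its current word $w$ satisfies $S_n(w)<U_n$. Given the history, the variables of the survivors are independent and uniform on the corresponding intervals $(0,S_n(w)]$. Hence each policy has its correct law.

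The *reference run* of a policy for target $n$ is the run with $U_n$ replaced by $0$, so that $n$ is never captured. The word that $n$ receives in this run is its *reference word*. The reference run does not depend on $U_n$, and its actions agree with the actual ones through slot $\tau_n$.

## 3 The Policy and a Lagrangian Performance Bound

### 3.1 Paced Round Robin

The blind policy $\mathrm{RR}$ works in rounds. If $N_i\ge1$ targets survive at the start of round $i$, that round lasts
$$\ell_i\triangleq\max\{2,\lceil N_i/M\rceil\}$$
slots, and each survivor is searched once in it.

At the start of each round, rank the survivors by label. A target of current rank $j$ is searched in slot $P_i$ of round $i$, where
$$P_1=\lceil j/M\rceil,\qquad P_{i+1}=\max\{\lceil j/M\rceil,\;P_i-(\ell_i-\ell_{i+1})\}.$$
Thus a target moves forward only when the round shortens. Put $g_i\triangleq\ell_i-1$ and $G_i\triangleq g_1+\dots+g_i$.

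**Lemma 1.** *The policy $\mathrm{RR}$ is admissible. In a reference run, let $c_i$ be the number of rests that the target receives before its $i$th search. Then*
$$g_i\ge c_{i+1}-c_i\ge g_{i+1}\ge1 .$$
*In particular, both $c_{i+1}-c_i$ and $G_i-c_i$ are nonincreasing in $i$.*

*Proof.* By induction, $\lceil j/M\rceil\le P_i\le\ell_i$. Also by induction, if two ranks differ by at least $M$, then the higher rank has a strictly later position. Indeed, their previous ranks also differed by at least $M$, so both terms of the maximum are strictly ordered. Hence at most $M$ targets share a slot.

Ranks and round lengths never increase, so $0\le P_i-P_{i+1}\le\ell_i-\ell_{i+1}$. The inequalities follow from $c_{i+1}-c_i=g_i-(P_i-P_{i+1})$. ∎

### 3.2 Prices for the Sensor Constraint

Whittle's relaxation attaches one multiplier to an averaged sensor constraint. We use one multiplier per slot and read it off the run of $\mathrm{RR}$, in the spirit of dual fitting [2].

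Fix an integer horizon $H\ge1$ and a realization. Let $I$ be the last round that begins by slot $H$. For $i\le I$, let $\bar\ell_i$ be the number of slots of round $i$ in $\{1,\dots,H\}$, and put
$$\bar g_i\triangleq\max\{\bar\ell_i-1,1\},\qquad \bar G_i\triangleq\bar g_1+\dots+\bar g_i .$$
Then $\bar g_i=g_i$ for $i<I$, while $\bar g_I\le g_I$ and $\bar G_I\le H$. Define
$$\theta_j\triangleq\sum_{i\le I}(\bar g_i-j)^+,\qquad \lambda(t)\triangleq\#\{j\ge1:\ t\le\theta_j\}.$$
Note that $\lambda(t)=0$ for $t>H$. Let $m_n$ be the round in which $\mathrm{RR}$ captures target $n$. We write $\wedge$ for the minimum.

**Lemma 2.** *In every realization:*

(a) $\displaystyle\sum_n(\tau_n^{\mathrm{RR}}\wedge H)\le2\Big[\sum_n\bar G_{m_n\wedge I}-M\sum_{t\ge1}\lambda(t)\Big]$.

(b) *For $i\le I$ and any integers $0\le b_1\le\dots\le b_i$,*
$$b_i+i+\sum_{l=1}^i\lambda(b_l+l)\ge\bar G_i .$$

*Proof.* (a) The left side is at most $\sum_{i\le I}N_i\bar\ell_i$. Moreover,
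$$\sum_n\bar G_{m_n\wedge I}=\sum_{i\le I}N_i\bar g_i,\qquad 2\sum_t\lambda(t)=2\sum_{j\ge1}\theta_j=\sum_{i\le I}\bar g_i(\bar g_i-1).$$
It therefore suffices to show that $N_i(2\bar g_i-\bar\ell_i)\ge M\bar g_i(\bar g_i-1)$. If $\bar\ell_i\le2$, then $\bar g_i=1$ and this is clear. Otherwise $2\bar g_i-\bar\ell_i=\bar g_i-1$, and $N_i>M(\ell_i-1)\ge M\bar g_i$.

(b) Let $\vartheta_j=\sum_{l\le i}(\bar g_l-j)^+\le\theta_j$. We have $b_l+l\le b_i+l$ and $\vartheta_j-\vartheta_{j+1}\le i$. Hence
$$\#\{l\le i:\ b_l+l\le\theta_j\}\ \ge\ i\wedge(\vartheta_j-b_i)^+\ \ge\ (\vartheta_j-b_i)^+-(\vartheta_{j+1}-b_i)^+ .$$
Summing over $j\ge1$ gives $\sum_{l\le i}\lambda(b_l+l)\ge\vartheta_1-b_i=\bar G_i-i-b_i$. ∎

Part (b) says that a competitor pays for making its searches earlier than $\mathrm{RR}$ does. It could still hope to gain by making fewer, better-spaced searches. The next section deals with this possibility.

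## 4 Single-Target Analysis and the Performance Guarantee

In Sections 4.1–4.3 we consider one target, drop its label, and write $\rho=\rho^{(0)}$.

### 4.1 An Order on Information States

We track unnormalized probabilities by products of matrices, as is usual in moving-target search (see [5]). Let $s$ be the probability that the target survives, let $e$ be the probability that it survives and is exposed, and put $z=\phi s-e$.

By (A2), the row vector $(s,z)$ starts at $(1,0)$. A rest replaces $e$ by $p^{(0)}s+\rho e$. A search replaces $s$ by $s-(1-\alpha)e$, and $e$ by $p^{(1)}(s-e)+\alpha(1-q^{(1)})e$. Hence action $a$ multiplies $(s,z)$ on the right by $A_a$, where
$$A_0=\begin{pmatrix}1&0\\0&\rho\end{pmatrix},\qquad
A_1=\begin{pmatrix}1-(1-\alpha)\phi&\kappa\\ 1-\alpha&(1-\alpha)(\phi-p^{(1)})+\alpha\rho^{(1)}\end{pmatrix},$$
$$\kappa=(1-\alpha)(1-\phi)(\phi-p^{(1)})+\alpha\big[\phi q^{(1)}-(1-\phi)p^{(1)}\big].$$

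By (A1), $\phi>p^{(0)}\ge p^{(1)}$, and the bracket is at least $\phi q^{(0)}-(1-\phi)p^{(0)}=0$. So $A_1$ has positive entries, and $z\ge0$ after every word.

The matrix $A_1$ is similar to the substochastic transition matrix of a search. It therefore has determinant $\alpha\rho^{(1)}>0$ and Perron eigenvalue $\mu<1$. Let $(1,\eta^*)^{\mathsf T}$ be its Perron eigenvector, and put $v\triangleq s+\eta^*z\ge s$. Then
$$\text{a search maps }v\text{ to }\mu v,\qquad\text{a rest maps }v\text{ to }\rho v+(1-\rho)s. \tag{1}$$
In particular, the survival probability after $l$ searches lies in $(0,\mu^l]$.

Define $f$ and $\hat f$ on $[0,\infty)$ by
$$(1,y)A_1\propto(1,f(y)),\qquad A_1(1,\eta)^{\mathsf T}\propto(1,\hat f(\eta))^{\mathsf T}.$$
Both maps are positive, and both are increasing because $\det A_1>0$. Also $\hat f(\eta^*)=\eta^*$.

We say that one state is *below* another if neither its $s$ nor its $v$ is larger.

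**Proposition 3.**

(a) *Applying the same word to two states preserves this order.*

(b) *If $w$ is a subsequence of $w'$, then $S(w')\le S(w)$.*

(c) *For any words $w$ and $w'$, we have $S(ww')\ge S(w)S(w')$.*

*Proof.* The maps $\eta\mapsto\rho\eta$ and $\hat f$ send $[0,\eta^*]$ into itself. So $A_0$ and $A_1$ preserve the cone spanned by $(1,0)^{\mathsf T}$ and $(1,\eta^*)^{\mathsf T}$, which proves (a).

Neither action increases $s$, and by (1) neither increases $v$. Inserting a letter thus lowers the state at the point of insertion. By (a) it also lowers the final state, which proves (b).

Finally, $S(w)$ is the upper left entry of a product of nonnegative matrices, which proves (c). ∎

### 4.2 Postponed Searches

We now measure time by the number of rests. A *schedule* is an unbounded nondecreasing sequence $b=(b_1,b_2,\dots)$ of nonnegative integers. It represents the word whose $l$th search is preceded by $b_l$ rests in total, and so occurs in slot $b_l+l$. A schedule is *concave* if its gaps $b_{l+1}-b_l$ are positive and nonincreasing.

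Let $S_b[l]$ be the probability of surviving the first $l$ searches. For $u=0,1,\dots$, *clock time* $u$ is the moment just before the $(u+1)$th rest. By then $K_b(u)=\#\{l:b_l\le u\}$ searches have been made. Write $s_b(u)$ and $v_b(u)$ for the values of $s$ and $v$ at that moment, so that $s_b(u)=S_b[K_b(u)]$.

**Proposition 4.** *Let $c$ be concave, and let $b$ be a schedule with $b_l\ge c_l$ for all $l$. Then, for every integer $L\ge0$,*
$$\sum_{u<L}s_b(u)\ge\sum_{u<L}s_c(u).$$

The inequality need not hold term by term, since a postponed search finds a better-rested target. The next lemma shows that a termwise inequality does hold for $v$.

**Lemma 5.** *Under the same hypotheses, $\mu^{-K_b(u)}v_b(u)\ge\mu^{-K_c(u)}v_c(u)$ for every $u$.*

*Proof.* Let $K=K_c(u)\ge K_b(u)$. If $K=0$, both sides equal 1. Otherwise define, for $x\in[0,\infty)^K$,
$$\Phi(x)=(1,0)\,A_1A_0^{x_1}\cdots A_1A_0^{x_K}\,(1,\eta^*)^{\mathsf T}.$$
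This is a nonnegative combination of exponentials of linear forms in $x$, so it is convex.

Let $x'$ list the successive differences of $(c_1,\dots,c_K,u)$. Let $x$ list those of $(b_1\wedge u,\dots,b_K\wedge u,u)$. Initial rests leave $(1,0)$ unchanged, so (1) gives
$$\Phi(x')=v_c(u),\qquad\Phi(x)=\mu^{K-K_b(u)}v_b(u).$$
Since $b_j\wedge u\ge c_j$ for $j\le K$,
$$\sum_{l\ge j}(x_l-x_l')\le0\qquad(1\le j\le K). \tag{2}$$

Differentiating the matrix product at $x'$ gives $\partial_l\Phi(x')=-\Phi(x')\log(1/\rho)\,\chi_l$, where
$$\chi_l=\frac{y_l\rho^{x'_l}\eta_l}{1+y_l\rho^{x'_l}\eta_l},$$
$$y_1=f(0),\quad y_{l+1}=f(\rho^{x'_l}y_l),\qquad \eta_K=\eta^*,\quad\eta_{l-1}=\hat f(\rho^{x'_l}\eta_l).$$

Since $c$ is concave and $u<c_{K+1}$, the numbers $\rho^{x'_l}$ are nondecreasing in $l$. Forward induction from $y_1\le y_2$ shows that $y_l$ is nondecreasing. Backward induction from $\eta_{K-1}\le\hat f(\eta^*)=\eta_K$ shows that $\eta_l$ is nondecreasing. Thus $0\le\chi_1\le\dots\le\chi_K$.

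Summation by parts and (2) now give $\sum_l\chi_l(x_l-x'_l)\le0$. By convexity, $\Phi(x)\ge\Phi(x')$. ∎

*Proof of Proposition 4.* Put $\tilde s_b(u)=\mu^{-K_b(u)}s_b(u)$ and $\tilde v_b(u)=\mu^{-K_b(u)}v_b(u)$, and likewise for $c$. By (1), both schedules satisfy
$$\tilde v(0)=1,\qquad\tilde v(u+1)=\rho\tilde v(u)+(1-\rho)\tilde s(u).$$
Let $\Delta=\tilde v_b-\tilde v_c$. Then $\Delta(0)=0$, and $\Delta\ge0$ by Lemma 5. So, for every $L$,
$$(1-\rho)\sum_{u<L}\big(\tilde s_b(u)-\tilde s_c(u)\big)=\Delta(L)+(1-\rho)\sum_{u<L}\Delta(u)\ge0 .$$
Since $K_b\le K_c$,
$$s_b(u)-s_c(u)\ge\mu^{K_c(u)}\big(\tilde s_b(u)-\tilde s_c(u)\big).$$
The weights $\mu^{K_c(u)}$ are positive and nonincreasing, so summation by parts completes the proof. ∎

### 4.3 Arbitrary Schedules

Now let $c$ be concave and let $b$ be any schedule. For $U$ uniform on $(0,1)$, put
$$k=\min\{l:S_b[l]<U\},\qquad m=\min\{l:S_c[l]<U\}.$$
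These are the numbers of searches that the two schedules need. Both are nonincreasing in $U$ and tend to infinity as $U\downarrow0$.

**Proposition 6.** *Let $G_1<G_2<\cdots$ be integers such that $G_i-c_i$ is nonincreasing, and put*
$$Z=\max_{i\le k\wedge m}\,(G_i+b_k-b_i).$$
*Then $\mathsf E[Z\wedge L]\ge\mathsf E[G_m\wedge L]$ for every integer $L\ge0$.*

The restriction $i\le m$ is important, because the actual run of $\mathrm{RR}$ may depart from the reference run after round $m$. We first prove the case $G=c$.

**Lemma 7.** *Put $D_i=\max_{l\le i}(c_l-b_l)$ and $Y=b_k+D_{k\wedge m}$. Then $\mathsf E[Y\wedge L]\ge\mathsf E[c_m\wedge L]$ for every integer $L\ge0$.*

*Proof.* **Delayed schedules.** Let $d_l=b_l+D_l$. This is a schedule with $d_l\ge c_l$, and its gaps are at least those of $b$. Initial rests have no effect, so Proposition 3(b) gives $S_d[l]\le S_b[l]$.

For $j\ge0$, define the hybrid schedule
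$$d^{\,j}=(c_1,\dots,c_j,d_{j+1},d_{j+2},\dots).$$
Proposition 4 and Lemma 5 apply to each hybrid.

Call $j\ge1$ a *break* if $D_{j+1}>D_j$. At a break,
$$c_j\le d_j<d_{j+1}=c_{j+1}.$$
So at clock time $d_j$, the schedule $c$ and all hybrids $d^{\,i}$ with $i\le j$ have made exactly $j$ searches. Moreover, $d^{\,j}$ agrees with $c$ through that time.

**A comparison function.** Put $j_0=u_0=0$. Given $j_\nu$, let $j_{\nu+1}$ be the first break $j>j_\nu$ such that
$$s_{d^{\,j_\nu}}(d_j)\ge S_c[j], \tag{3}$$
and let $u_{\nu+1}=d_{j_{\nu+1}}$. If there is no such break, set $u_{\nu+1}=\infty$ and stop. Define
$$\sigma(u)=s_{d^{\,j_\nu}}(u)\qquad\text{for }u_\nu\le u<u_{\nu+1}.$$
This function has three properties.

(i) *It is nonincreasing, and $\sigma\le s_d$.* At clock time $u_{\nu+1}$, the new hybrid has the same state as $c$. By (3) and Lemma 5, this state is below that of the old hybrid. The two hybrids use the same letters afterwards, so the order persists by Proposition 3(a).

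(ii) *At every break $j$, we have $\sigma(d_j)\le S_c[j]$.* Equality holds if $j$ is one of the $j_\nu$. Otherwise (3) fails for the hybrid in use at time $d_j$.

(iii) *For every $L$, we have $\sum_{u<L}\sigma(u)\ge\sum_{u<L}s_c(u)$.* The difference $s_{d^{\,j_\nu}}-s_c$ vanishes before $u_\nu$. So its sum over $u_\nu\le u<u_{\nu+1}\wedge L$ is nonnegative by Proposition 4. Now add over $\nu$.

**Comparison with $Y$.** Note that $Y\ge d_{k\wedge m}\ge0$. We claim that $\sigma(Y)<U$.

If $D_{k\wedge m}=D_k$, then $Y=d_k$, and (i) gives
$$\sigma(Y)\le S_d[k]\le S_b[k]<U.$$
Otherwise $m<k$, and there is a first break $j$ with $m\le j<k$. Then $D_j=D_m$, so $Y=b_k+D_j\ge d_j$. By (i) and (ii),
$$\sigma(Y)\le S_c[j]\le S_c[m]<U.$$

Thus $U\le\sigma(u)$ implies $Y>u$, so $\mathsf P(Y>u)\ge\sigma(u)$. Also $\mathsf P(c_m>u)=s_c(u)$. Summing over $u<L$ and using (iii) proves the lemma. ∎

*Proof of Proposition 6.* For $i\le m$ we have $G_i-c_i\ge G_m-c_m$. Hence $Z-G_m\ge Y-c_m$.

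Let $B=\{Z<L\}$. If $B$ is empty, there is nothing to prove. The variable $Z$ is nonincreasing in $U$ and tends to infinity as $U\downarrow0$. So $B$ is an upper interval of values of $U$, bounded away from 0.

Let $m_0$ be the largest value of $m$ on $B$. Then $m\le m_0$ on $B$ and $m\ge m_0$ off $B$. Therefore, pointwise,
$$Z\wedge L-G_m\wedge L\ \ge\ (Z-G_m)\mathbf 1_B\ \ge\ (Y-c_m)\mathbf 1_B\ \ge\ Y\wedge c_{m_0}-c_m\wedge c_{m_0}.$$
The last expression has nonnegative mean by Lemma 7. ∎

### 4.4 Verification of the Performance Guarantee

We can now combine the prices with the single-target inequality.

**Theorem 8.** *Assume* (A1) *and* (A2)*, and let $\pi$ be any admissible policy.*

(a) *For all $N$ and $M$, and every nondecreasing concave $h$ with $h(0)=0$,*
$$J_h(\mathrm{RR})\le2J_h(\pi).$$

(b) *If $N\le2M$, then in the coupling of Section 2.2, $\tau_n^{\mathrm{RR}}\le2\tau_n^\pi$ for all $n$ simultaneously.*

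*Proof.* (a) On the nonnegative integers, $h$ is a nonnegative combination of the functions $t\wedge H$ and $t$. By monotone convergence, it suffices to treat $h(t)=t\wedge H$.

Run both policies on the same variables $U_n$. Take $\lambda$ from the run of $\mathrm{RR}$, and put
$$C_n=\tau_n^\pi\wedge H+\sum_t\lambda(t)\,a^\pi_{n,t}.$$
We show that
$$\mathsf E\,C_n\ge\mathsf E\,\bar G_{m_n\wedge I}. \tag{4}$$

Condition on the seed of $\pi$ and on all $U_{n'}$ with $n'\ne n$. This fixes both reference runs for $n$, and $U_n$ remains uniform.

Let $c$ and $G$ come from the reference run of $\mathrm{RR}$. By Lemma 1, they satisfy the hypotheses of Proposition 6. Let $b$ represent the reference word of $\pi$, with the letters after slot $H$ replaced by alternating searches and rests. This replacement does not affect $C_n$. Define $k$, $m$ and $Z$ from $U=U_n$, so that $m=m_n$.

Let $I^\circ$ and $L$ be the values of $I$ and $\bar G_I$ in the reference run of $\mathrm{RR}$. They do not depend on $U_n$, and $L\le H$. The first $m$ rounds have the same lengths in the actual and reference runs. Hence $m\wedge I=m\wedge I^\circ$, and
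$$\bar G_{i\wedge I}=G_i\wedge L\qquad(i\le m). \tag{5}$$

We claim that $C_n\ge Z\wedge L$ for every value of $U_n$. If $\tau_n^\pi>H$, then $C_n\ge H\ge L$. Otherwise $\tau_n^\pi=b_k+k$, and $\pi$ searches site $n$ in the slots $b_l+l$ for $l\le k$. Take any $i\le k\wedge m$. Lemma 2(b) at the index $i\wedge I$, together with (5), gives
$$C_n\ \ge\ b_k-b_{i\wedge I}+\bar G_{i\wedge I}\ \ge\ b_k-b_i+(G_i\wedge L)\ \ge\ (G_i+b_k-b_i)\wedge L .$$
Maximizing over $i$ proves the claim. Proposition 6 and (5) now give (4).

Since $\pi$ makes at most $M$ searches per slot, summing (4) over $n$ yields
$$\mathsf E\sum_n(\tau_n^\pi\wedge H)\ \ge\ \mathsf E\Big[\sum_n\bar G_{m_n\wedge I}-M\sum_t\lambda(t)\Big].$$
By Lemma 2(a), the right side is at least $\tfrac12\mathsf E\sum_n(\tau_n^{\mathrm{RR}}\wedge H)$.

(b) Every round now consists of one search and one rest for each survivor. So the first $2t$ letters of a reference word of $\mathrm{RR}$ contain every word of length $t$ as a subsequence. If $\tau_n^\pi=t$, then $S_n(w)<U_n$ for some word $w$ of length $t$. Proposition 3(b) then gives $\tau_n^{\mathrm{RR}}\le2t$. ∎

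## 5 Benchmarking Blind Policies

### 5.1 Faint and Wary Targets

For small $\varepsilon>0$, the following two types satisfy (A1) with strict inequalities.

| Type | $p^{(0)}$ | $p^{(1)}$ | $q^{(0)}$ | $q^{(1)}$ | $\alpha$ |
|---|---|---|---|---|---|
| Faint (F) | $1/2$ | $1/4$ | $\varepsilon$ | $2\varepsilon$ | $1-\varepsilon$ |
| Wary (W) | $\varepsilon$ | $\varepsilon^2$ | $\sqrt\varepsilon$ | $2\sqrt\varepsilon$ | $1/2$ |

A faint target is nearly always exposed, and it takes many searches to detect. A wary target hardly ever emerges under search, so it takes many rests.

**Lemma 9.** (a) *If $w$ has length $t$ and contains $j$ searches, then*
$$S_F(w)\ge(1-\varepsilon)^j,\qquad S_W(w)\ge(1-\sqrt\varepsilon)(1-\varepsilon)^{t-j}(1-\varepsilon^2)^t.$$

(b) *Let $\beta=1-\varepsilon^{3/4}$. For each type there is a word under which, as $\varepsilon\to0$,*
$$\mathsf E\tau\le(1+o(1))/\varepsilon,\qquad\mathsf E\beta^{\tau-1}\ge(1-o(1))\varepsilon^{1/4}.$$

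*Proof.* (a) Each search captures a faint target with probability at most $\varepsilon$. The second expression is a lower bound on the probability that a wary target starts hidden and stays hidden.

(b) Search the faint target in every slot. Its conditional probability $y$ of being hidden starts below $2\varepsilon$. After a miss, this probability is at most $\frac34y+3\varepsilon$, so it never exceeds $12\varepsilon$. Each slot therefore has capture probability at least $\varepsilon(1-12\varepsilon)$, which gives both bounds.

Search the wary target every $Q$th slot, where $Q=\lceil\varepsilon^{-1/4}\rceil$. A hidden spell is stochastically at most $Q$ times a geometric variable with parameter $1-(1-\varepsilon)^{Q-1}\sim\varepsilon Q$. An exposed spell has mean length at most $2Q$, so it ends by hiding with probability at most $4Q\sqrt\varepsilon=o(1)$. The expected number of spells of each kind is thus at most $1+o(1)$, which gives the first bound.

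The geometric bound also shows that the expected discount factor at the first exposure is at least $(1-o(1))\varepsilon^{1/4}$. With conditional probability $1-o(1)$, capture follows within $\varepsilon^{-1/2}$ slots, and $\beta^{\varepsilon^{-1/2}}\to1$. This gives the second bound. ∎

By (a), a policy that never idles needs expected time at least $(1-o(1))\varepsilon^{-2}$ on a lone wary target. So the random policy of [10] has an unbounded ratio.

**Theorem 10.** *For all $N\ge M\ge1$, over instances satisfying* (A1) *and* (A2),
$$\min_{\pi\ \mathrm{blind}}\ \sup_{\mathrm{instances}}\ \frac{J(\pi)}{\inf_{\pi'}J(\pi')}=2,$$
*where $\pi'$ ranges over all admissible policies. The minimum is attained by $\mathrm{RR}$. If $N\le2M$, the same holds for the expected time $\mathsf E\max_n\tau_n$ to capture all targets.*

*Proof.* Theorem 8 gives the upper bounds.

For the lower bound, fix the types of targets $2,\dots,N$, and let target 1 be faint or wary. An informed policy can first capture the other targets in expected time $O(1)$, leaving target 1 undisturbed. By Lemma 9(b), it then achieves $(1+o(1))/\varepsilon$ under either criterion.

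Under a blind policy, the reference word of target 1 has the same law in the two instances. For every word $w$ of length $t$, Lemma 9(a) gives
$$S_F(w)+S_W(w)\ \ge\ 2\sqrt{S_F(w)S_W(w)}\ \ge\ 2(1-\sqrt\varepsilon)^{1/2}\big[(1-\varepsilon)(1-\varepsilon^2)\big]^{t/2}.$$
Averaging over the reference word and summing over $t\ge0$ gives
$$\mathsf E_F\tau_1+\mathsf E_W\tau_1\ge(4-o(1))/\varepsilon.$$
So one of the two instances has ratio at least $2-o(1)$. ∎

The lower bound withholds only one bit of information from the scheduler. In the worst case, lacking that bit costs as much as lacking all $5N$ parameters.

### 5.2 Discounted Reward and Sensor Network Size

If performance is measured by the reward earned, the value of knowing the types depends on the number of sensors.

**Theorem 11.** *Assume* (A1) *and* (A2)*, and let $\delta=\min\{1/2,M/N\}$. There is a blind policy $\pi_0$ such that $V_\beta(\pi_0)\ge\delta V_\beta(\pi)$ for every admissible $\pi$, all nonnegative rewards and all $\beta\in(0,1)$. No larger constant holds for all instances and all $\beta$, even with unit rewards and for blind policies that know $\beta$.*

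*Proof.* **The policy.** If $N<2M$, add empty sites to make $N=2M$. Form $M$ cyclic lists, each of length at least 2, with $N$ places in total. Assign the sites to the places uniformly at random. Each sensor follows one list, and idles at empty or cleared sites.

Suppose that target $n$ lies in a list of length $j$. Its word is then periodic, with one search per $j$ slots and a uniform phase. The first $jt$ letters contain every word of length $t$ as a subsequence. By Proposition 3(b), they capture the target with probability at least $\mathsf P(\tau_n^\pi\le t)$.

Split these letters into $j$ blocks of length $t$. Each block has a uniform phase, and Proposition 3(c) implies that $1-S_n$ is subadditive under concatenation. Hence, conditionally on the list,
$$j\,\mathsf P(\tau_n^{\pi_0}\le t)\ge\mathsf P(\tau_n^\pi\le t).$$
A given list of length $j$ contains $n$ with probability $j/N$. Summing over the $M$ lists gives
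$$\mathsf P(\tau_n^{\pi_0}\le t)\ge\delta\,\mathsf P(\tau_n^\pi\le t).$$
The guarantee follows from the identity
$$\mathsf E\beta^{\tau-1}=(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathsf P(\tau\le t). \tag{6}$$

**The bound $M/N$.** Take $\beta=\varepsilon$. A blind policy searches some site in slot 1 with probability at most $M/N$. Put a target of fixed type there, and let $\gamma>0$ be its capture probability at a first search. Give all other targets $\alpha=1-\varepsilon$. The blind reward is at most $\gamma M/N+2N\varepsilon$, whereas an informed policy earns at least $\gamma$.

**The bound $1/2$.** Take $\beta=1-\varepsilon^{3/4}$, and let target 1 be faint or wary. Give the other targets $\alpha=1-\varepsilon^2$, so that they contribute $o(\varepsilon^{1/4})$.

By Lemma 9(a), under a blind policy the probabilities of $\{\tau_1\le t\}$ in the two instances sum to at most $\sqrt\varepsilon+(\varepsilon+\varepsilon^2)t$. By (6), the two blind rewards sum to at most $(1+o(1))\varepsilon^{1/4}$. By Lemma 9(b), an informed policy earns at least $(1-o(1))\varepsilon^{1/4}$ in each instance. ∎

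### 5.3 Targets with a Third State

The finite ratio depends on the two-state structure. The following example uses many time scales, as does the lower bound for universal restart strategies in [6].

**Proposition 12.** *For a single three-state target that starts in its undisturbed equilibrium, no blind policy has a bounded ratio for the expected capture time.*

*Proof.* Fix an integer $R\ge4$ and let $\varepsilon=2^{-R-1}$. A target of type $j\in\{1,\dots,R\}$ has the states buried, hidden and exposed, in that order. It starts exposed. During a rest it advances one state with probability $2^{-j}$, and an exposed target stays exposed. A search captures an exposed target with probability $\varepsilon2^j$, and every unsuccessful search buries the target.

A search made $g$ rests after the previous one succeeds with probability
$$\varepsilon2^j\,\mathsf P\big(\mathrm{Bin}(g,2^{-j})\ge2\big)\le\varepsilon\min\{2^j,\ g^22^{-j}\}.$$
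For $g=2^{j+1}$, the binomial probability is at least $(1-1/e)^2>1/3$. So an informed policy achieves $\mathsf E\tau\le9/\varepsilon$.

Summed over $j$, the displayed bound is at most $4\varepsilon g$. The success probabilities of the very first search sum to at most 1. Hence every blind policy satisfies
$$\sum_{j=1}^R\mathsf P_j(\tau\le t)\le1+4\varepsilon t .$$
For $t=R/(16\varepsilon)$, the right side is at most $R/2$. Some type therefore has $\mathsf E\tau\ge R/(32\varepsilon)$. The ratio is at least $R/288$, and $R$ is arbitrary. ∎

## 6 Concluding Remarks

For two-state elusive targets that start undisturbed, full knowledge of the dynamics can reduce the expected total capture time by a factor of at most 2. This constant is exact for every number of targets and sensors. The comparison is with all informed policies, so it includes the index policy of [10] and needs no indexability assumption.

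The results do not cover positive sensing costs or other initial beliefs, such as the fully exposed start used in the simulations of [10]. For $N>2M$, we have not determined the minimax ratio for unequally weighted delay costs or for the time of the last capture.

## References

[1] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Transactions on Information Theory*, 55(9):4040–4050, 2009.

[2] S. Anand, N. Garg, and A. Kumar. Resource augmentation for weighted flow-time explained by dual fitting. In *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[3] J. Edmonds, D. D. Chinn, T. Brecht, and X. Deng. Non-clairvoyant multiprocessor scheduling of jobs with changing execution characteristics. *Journal of Scheduling*, 6(3):231–250, 2003.

[4] C. Kreucher, D. Blatt, A. Hero, and K. Kastella. Adaptive multi-modality sensor scheduling for detection and tracking of smart targets. *Digital Signal Processing*, 16(5):546–567, 2006.

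[5] Y. Li. A proof of Ross's conjecture for two-site moving-target search. arXiv:2608.09368, 2026.

[6] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4):173–180, 1993.

[7] I. M. MacPhee and B. P. Jordan. Optimal search for a moving target. *Probability in the Engineering and Informational Sciences*, 9(2):159–182, 1995.

[8] R. Motwani, S. Phillips, and E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science*, 130(1):17–47, 1994.

[9] J. Niño-Mora. Markovian restless bandits and index policies: A review. arXiv:2601.13045, 2026.

[10] J. Niño-Mora and S. S. Villar. Sensor scheduling for hunting elusive hiding targets: a restless bandit index policy. Working Paper 12-08, Universidad Carlos III de Madrid, 2012.

[11] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.
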